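# The Price of the Median: How Much Hash Independence Does Learning with Sketches Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffSketch trains a model by sending Count Sketches of gradients and stepping along their coordinatewise median decoding. Its analysis uses pairwise independent hashing and treats the decoded gradient as unbiased. In this work, we determine how biased that gradient can be. For $t$ rows and $q$-wise independent hashing, the worst-case relative $\ell_2$ bias is $\Theta(\min\{t/q,\sqrt{t/q}\})$, with constants independent of the dimension and the number of bins. As a consequence, sketched convex SGD has a worst-case error floor of order exactly $\min\{1,t/q\}$, and a standard hash family already makes it converge to the wrong point. We also show that adding Gaussian noise at the scale of the collision error makes the bias exponentially small in $q$. This lowers the independence needed for accuracy $\varepsilon$ from $\Theta(t/\varepsilon)$ to $O(\log(t/\varepsilon))$.

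## 1 Introduction

Linear sketches suit distributed learning because a server can average them without decoding. In the DiffSketch framework of Li, Liu, Sekar and Smith [1], each worker decodes the averaged Count Sketch by taking a median over rows, and steps along the entire decoded vector. The analyzed algorithm has neither top-coordinate selection nor error feedback. Its convergence therefore rests on the decoded vector having the right expectation.

With the pairwise independent hash functions specified in [1], each row gives an unbiased estimate. A median of unbiased estimates can still be biased if their errors are asymmetric. Fully random signs ensure symmetry, but all workers must share the hash functions, and fully random ones take as long to describe as the gradient itself. This leads to our question: *how large can the bias of the decoded vector be under $q$-wise independence?*

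Existing tools suggest a pessimistic answer. Bounded independence approximates the distribution function of a weighted sum to accuracy about $q^{-1/2}$, and no better [11, 12, 13, 15]. Applying this to each of $n$ coordinates bounds the relative bias by roughly $\sqrt{n/(kq)}$, where $k$ is the number of bins. Accuracy $\varepsilon$ would then call for $q\approx n/(k\varepsilon^2)$. We show that the correct requirement is $q\asymp t/\varepsilon$.

**Contributions.** We prove matching upper and lower bounds on the bias for every odd $t\ge3$, every $k\ge2$ and every $q\ge3$ (§3). We derive the exact order of the resulting error floor for distributed SGD, and show how to reduce it exponentially with noise (§4). Finally, we give a counterexample to the convergence theorem of [1] using affine hashing (§5).

## 2 Related Work and Background

**Sketched learning.** Count Sketch is due to Charikar, Chen and Farach-Colton [2]. Ivkin et al. [3] combine it with top-coordinate selection and error feedback, which tolerate bias. Unbiasedness of the decoded vector is used in [1], and is also asserted in [4, Appendix B.3] and [5, Proposition 2]. It does hold for the mean of the rows, and for the median with fully random signs. The authors of [1] flag difficulties with their privacy proof. Our question concerns their separate convergence claim.

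**Accuracy of the median.** Minton and Price [6] show that, with fully random hashing, the median improves the error of one row by a factor $\sqrt t$. We borrow their Fourier positivity argument. Pagh and Thorup [8] extend the analysis to counters with Gaussian noise, and Kacham et al. [9] derandomize these guarantees with a specific pseudorandom generator. Larsen, Pagh and Tětek [7] bound moments of the error of a median of few rows. These works control individual coordinates. We know of no earlier dimension-free bound on the bias vector under bounded independence.

**Bounded independence.** Determining the independence that an algorithm needs is the program of Pătraşcu and Thorup [10]. Our Lemma 2 adapts the combination of smoothing, Taylor expansion and inclusion–exclusion of Kane, Nelson and Woodruff [14]. Our lower bound uses the correspondence between exchangeable signs and moment problems [15]. Perturbed Gaussians with matching moments are familiar from statistical query lower bounds [16], and noise is known to strengthen bounded independence in other settings [17].

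## 3 Bias of Sketches

We first fix the model, and then state the bounds.

### 3.1 Preliminaries

A row assigns to each $i\in[n]$ a pair $Z_i=(h(i),s(i))\in[k]\times\{\pm1\}$. For $g\in\mathbb R^n$, its counters and estimates are
$$S_b=\sum_{j:h(j)=b}s(j)g_j,\qquad X_i=s(i)S_{h(i)}.$$
The decoded vector $Q(g)$ has as its $i$th entry the median of the $t$ estimates of $g_i$.

**Assumption 1 (Hash family).** The number of rows $t\ge3$ is odd, $k\ge2$ and $q\ge3$. The rows are drawn independently from one family, in which any $q$ or fewer of the $Z_i$ are independent and uniform.

This includes separate, independent $q$-wise independent functions $h$ and $s$. For such pairs, Theorem 1 also holds at $q=2$.

We write $c,C$ for positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. The all-ones vector is $\mathbf 1$. Let $g_{\rm tail}$ be $g$ with its $\lfloor k/8\rfloor$ largest entries in magnitude set to zero. For a small absolute constant $c_1$, put
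$$\Delta(g)=\|g_{\rm tail}\|_2+e^{-c_1t}\|g\|_2\le2\|g\|_2 .$$
Bounds in terms of $\Delta(g)$ retain the median's advantage over the mean, namely its insensitivity to a few large entries.

### 3.2 Bias Analysis

For $z=(b,\pm1)$ write $S_z=\pm S_b$, so that $X_i=S_{Z_i}$. Let $X_*=S_z$ for an independent uniform $z$. This reference variable is symmetric for every family. The next lemma shows that the estimates cannot all deviate much from it.

**Lemma 1 (Bessel inequality for a row).** *If the $Z_i$ are pairwise independent and uniform, then for every bounded $f$,*
$$\sum_{i=1}^n\big(\mathbb Ef(X_i)-\mathbb Ef(X_*)\big)^2\le2k\,\mathbb Ef(X_*)^2 .$$

*Proof.* For a unit vector $v$, let $V_z=\sum_iv_i\big(1\{Z_i=z\}-\frac1{2k}\big)$. Then
$$\sum_iv_i\big(\mathbb Ef(X_i)-\mathbb Ef(X_*)\big)=\sum_z\mathbb E\,V_zf(S_z).\tag{1}$$
Pairwise independence gives $\mathbb EV_z^2\le1/(2k)$. Apply Cauchy–Schwarz. ∎

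**Theorem 1 (Bias and variance of Count Sketch).** *Under Assumption 1, for all $n$ and $g\in\mathbb R^n$,*
$$\|\mathbb EQ(g)-g\|_2\lesssim\min\Big\{\frac tq,\sqrt{\frac tq}\Big\}\Delta(g),\qquad
\mathbb E\|Q(g)-g\|_2^2\lesssim\frac nk\Big(\frac1t+\frac1q\Big)\Delta(g)^2 .$$

**Theorem 2 (Matching lower bound).** *For all $t,k,q$ as in Assumption 1 and all sufficiently large even $n$, some $q$-wise independent family satisfies*
$$\|\mathbb EQ(\mathbf 1)-\mathbf 1\|_2\gtrsim\min\Big\{\frac tq,\sqrt{\frac tq}\Big\}\|\mathbf 1\|_2 .$$

The proofs are in Appendices A and B, and we outline the first here. Bounded independence essentially determines the law of $X_i$ above a certain resolution. Below that resolution, its distribution function can oscillate with amplitude $q^{-1/2}$. Integration by parts shows that these oscillations affect the expected median only at second order, which gives the rate $1/q$. A localized form of Lemma 1 shows that the oscillations are largely shared by all coordinates. The shared part is that of $X_*$, whose median has mean zero, and subtracting it removes the dimension.

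The bounds reveal a trade-off in the choice of $t$. At fixed $q$, more rows improve the variance bound until $t\asymp q$, but they increase the worst-case bias. For $t\gg q$, the bias can be much longer than $g$ itself.

## 4 Consequences for Distributed Learning

We apply these bounds to distributed SGD (§4.1), and then modify the algorithm (§4.2).

### 4.1 DiffSketch for Distributed SGD

Let $F$ be convex on a compact convex set of diameter $D$. In round $j$, the workers' averaged stochastic gradient $g^j$ has norm at most $G$, and its conditional mean is a subgradient of $F$ at $x^j$. By linearity, the averaged sketch is a sketch of $g^j$. With fresh hash functions in each round, the update is
$$x^{j+1}=\mathrm{Proj}\big(x^j-\eta\,Q(g^j)\big).$$
Let $\bar x^T$ be the average of the first $T$ iterates.

**Theorem 3 (Error floor).** *Under Assumption 1, a suitable step size gives*
$$\mathbb EF(\bar x^T)-\min F\lesssim DG\left(\sqrt{\frac{1+n/(k\min\{t,q\})}{T}}+\min\Big\{1,\frac tq\Big\}\right).$$
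*Conversely, for all $t,k,q$ there are a dimension, a $q$-wise independent family and a stochastic linear objective on a ball with $\max F-\min F\gtrsim DG\min\{1,t/q\}$, such that $\mathbb EF(\bar x^T)\to\max F$ whenever $\eta\to0$ and $\eta T\to\infty$.*

The proof is in Appendix C. No fixed amount of independence guarantees convergence of stochastic training.

For smooth unconstrained problems with exact gradients, $q\ge Ct$ is enough. Theorem 1 then gives $\langle g,\mathbb EQ(g)\rangle\ge\|g\|_2^2/2$ and $\mathbb E\|Q(g)\|_2^2\le\vartheta\|g\|_2^2$, with $\vartheta\lesssim1+n/(tk)$. A step of size $\eta=1/(2L\vartheta)$ thus lowers an $L$-smooth objective by at least $\eta\|\nabla F\|_2^2/4$ in expectation.

### 4.2 Adding Noise to the Counters

DiffSketch adds noise only when a privacy check fails. Suppose instead that the server always adds independent $\mathcal N(0,\tau^2)$ noise to each counter of the averaged sketch. Let $Q_\tau(g)$ be the decoded vector.

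**Theorem 4 (Bias with noise).** *Under Assumption 1, if $\tau\ge\Delta(g)/\sqrt k$, then*
$$\|\mathbb EQ_\tau(g)-g\|_2\lesssim te^{-cq}\big(\|g\|_2+\tau\sqrt k\big),\qquad
\mathbb E\|Q_\tau(g)-g\|_2^2\lesssim n\tau^2\big(t^{-1}+e^{-cq}\big).$$
*With $\tau=2G/\sqrt k$ and $q\ge C\log(tT)$, the method of §4.1 using $Q_\tau$ has expected error $O\big(DG\sqrt{(1+n/(tk))/T}\big)$.*

This is the bound that Theorem 3 gives for fully random hashing. The proof is in Appendix D.

## 5 A Standard Hash Family

The families in Theorem 2 are built for the purpose, but an ordinary family also fails. Let $n\ge16k$ be powers of two, and identify indices and bins with binary vectors. Take $h(i)=Mi+m_0$ and $s(i)=(-1)^{\langle v,i\rangle+v_0}$, with all coefficients independent and uniform over $\mathbb F_2$. These functions are independent of each other, and each is 3-wise independent.

**The decoded gradient.** For $g=\mathbf 1$, all estimates in a row coincide. They equal $|\ker M|$ if $v$ is in the row space of $M$, and zero otherwise. This value has mean one and is nonzero with probability at most $k/n$. The median is at most
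$$\frac2{t+1}\sum_{r=1}^tX^{(r)}\,1\{\text{at least }(t-1)/2\text{ other rows are nonzero}\}.$$
By Markov's inequality, $\mathbb EQ(\mathbf 1)=\kappa\mathbf 1$ with $0\le\kappa\le4k/n\le1/4$. In contrast, $\mathbb EQ(e_i)=e_i$, because a single collision has a symmetric sign.

**The limit of training.** Write $\mathrm{avg}(x)$ for the mean coordinate of $x$. With equal probabilities, sample the loss $n|\mathrm{avg}(x)-1|$, or the loss $\frac n2|x_i|$ with $i$ uniform. The objective is $F_1$, where
$$F_\theta(x)=\tfrac{\theta n}2|\mathrm{avg}(x)-1|+\tfrac14\|x\|_1 .$$
Its minimum is $n/4$, while $F_1(0)=n/2$. However, DiffSketch performs unbiased SGD on $F_\kappa$, and $F_\kappa(x)-F_\kappa(0)\ge\|x\|_1/8$.

Run it as in [1], without projection and with steps $\eta_j\propto j^{-1/2}$. The decoded gradients are bounded, so Taylor's formula gives
$$\mathbb E\big[\|x^{j+1}\|_2^3\mid x^j\big]-\|x^j\|_2^3\le-\tfrac38\eta_j\|x^j\|_2^2+C_n\eta_j^2(\|x^j\|_2+\eta_j)\le C_n'\eta_j^3 .$$
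Since $\sum\eta_j^3<\infty$, the iterates have bounded second moments, as [1] assumes. The usual SGD bound for $F_\kappa$ gives $\mathbb E\|\bar x^T\|_1\to0$. Hence $F_1(\bar x^T)$ tends in probability to twice the optimum, for every odd $t\ge3$. The convergence theorem of [1] therefore fails under its stated hashing assumption.

## 6 Conclusion

We determined the worst-case bias of median decoding under bounded independence, and the error floor that it causes in sketched SGD. Both are governed by $t/q$, and noise on the counters reduces them exponentially.

In Theorem 2, the pairs $(h(i),s(i))$ are $q$-wise independent, but the functions $h$ and $s$ depend on each other. We leave open whether independent $h$ and $s$ improve the rate for large $q$. Our results make no claim about privacy.

## Appendix A. Proof for Theorem 1

**Notations.**

- We scale so that $\|g\|_2^2=k$, and set $p=q^{-1/2}$ and $\sigma=\Delta(g)/\sqrt k\in[e^{-c_1t},2]$.
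- The constant $c_1$ is chosen last. No other constant depends on it, so every term $e^{-ct}$ below is $\lesssim\sigma^2/t$.
- The index $a$ ranges over $[n]\cup\{*\}$, with $g_*=0$. The distribution function of $X_a$ is $F_a$.
- For numbers $y_a$, we write $y_\bullet-y_*$ for the vector $(y_i-y_*)_{i\in[n]}$.
- A superscript $\circ$ refers to fully random hashing.

Let $H(y)=\Pr(\mathrm{Bin}(t,y)>t/2)$, regarded as a polynomial. The median of $t$ copies of $X_a$ has distribution function $H(F_a)$. The derivative $H'(y)$ is $(4y(1-y))^{(t-1)/2}$ times a constant of order $\sqrt t$. Differentiating gives
$$|H^{(j)}(y)|\lesssim t^{j/2}e^{-ct(y-1/2)^2}\qquad(1\le j\le4,\ -0.1\le y\le1.1).\tag{2}$$
Since $H'(0)=H'(1)=0$, we also have $H'(y)\lesssim t\min\{y,1-y\}$ on $[0,1]$.

By 3-wise independence, $\mathbb E(X_a-g_a)^2\le1$, and the contribution of $g_{\rm tail}$ to $X_a-g_a$ has second moment at most $\sigma^2$. The other entries contribute with probability at most $1/8$. Therefore
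$$\Pr(|X_a-g_a|\ge u)\le u^{-2},\qquad\Pr(|X_a-g_a|>3\sigma)\le\tfrac18+\tfrac19<\tfrac14 .\tag{3}$$
For bounded $q$, we use only Lemma 1 and (3). Both also hold for independent pairwise independent $h$ and $s$.

### A.1 Smooth test functions

Let $c_0$ be a small constant and $q_0$ a large one. Suppose $q\ge q_0$, and put
$$\Lambda(\delta)=\frac1k\sum_j\min\{1,g_j^2/\delta^2\},\qquad\Lambda(0)=\frac{|\mathrm{supp}\,g|}k .$$
If $\Lambda(0)>c_0q$, choose $\delta>0$ with $\Lambda(\delta)=c_0q$. Otherwise set $\delta=0$. Since $\Lambda(\delta)\le\frac18+\|g_{\rm tail}\|_2^2/(k\delta^2)$,
$$\delta\lesssim p\|g_{\rm tail}\|_2/\sqrt k\le p\sigma .\tag{4}$$
Call $f$ *smooth* if $\|f^{(j)}\|_\infty\le\delta^{-j}$ for all $j\ge0$. When $\delta=0$, we require only $|f|\le1$.

**Lemma 2.** *Let $q\ge q_0$, let $f$ be smooth, and let $V_z$ be as in Lemma 1. Then*
$$|\mathbb Ef(X_a)-\mathbb E^\circ f(X_a)|\lesssim e^{-cq},\qquad
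|\mathbb EV_z^jf(S_z)-\mathbb E^\circ V_z^jf(S_z)|\lesssim e^{-cq}k^{-j/2}\quad(j=1,2).$$

*Proof.* Say that a function has *degree* $d$ if it is a sum of functions of at most $d$ of the $Z_j$. Fix $z$ and write $S_z=\sum_j\xi_j$, where $\xi_j$ is the contribution of coordinate $j$. Call $j$ large if $|g_j|>\delta$. Let $N$ count the large indices in the bin of $z$. Let $\delta x$ be the sum of $\xi_j$ over indices that are not large, with $x=0$ if $\delta=0$.

For auxiliary independent Bernoulli$(\theta)$ variables $\chi_j$, define
$$\Psi(\theta)=\mathbb E_\chi f\Big(\sum_{j\text{ large}}\chi_j\xi_j+\theta\delta x\Big),\qquad0\le\theta\le1 .$$
Let $\nabla_I$ be the iterated forward difference with steps $(\xi_j)_{j\in I}$. Summing over sets $I$ of large indices,
$$\frac{\Psi^{(d)}(\theta)}{d!}=\sum_{|I|\le d}\frac{(\delta x)^{d-|I|}}{(d-|I|)!}\,\mathbb E_\chi\nabla_If^{(d-|I|)}\Big(\sum_{j\text{ large},\,j\notin I}\chi_j\xi_j+\theta\delta x\Big).$$
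At $\theta=0$ this has degree $d$. A term vanishes unless all of $I$ lies in the bin, so the sum is at most $(2N+|x|)^d/d!$ in absolute value.

Take the even number $d\in\{q-3,q-2\}$. Taylor's formula for $\Psi(1)=f(S_z)$ gives a function $P$ of degree $d$ with
$$|f(S_z)-P|\le U:=\frac{(4N)^d+(2x)^d}{d!}\le2^{-d}\big(e^{8N}+e^{4x}+e^{-4x}\big).$$
The function $U$ also has degree $d$. Hence every nonnegative weight $w$ of degree two satisfies
$$|\mathbb Ewf(S_z)-\mathbb E^\circ wf(S_z)|\le2\mathbb E^\circ wU .$$
For the signed weight $V_z$, the same argument bounds the difference by $\mathbb E^\circ(\sqrt kV_z^2+k^{-1/2})U$.

Each of the three exponentials is a product $\Pi=\prod_j\pi_j(Z_j)$, with $e^{-8}\le\pi_j\le e^8$ and
$$\sum_j\big(|\mathbb E^\circ\pi_j-1|+\mathrm{Var}^\circ\pi_j\big)\lesssim\Lambda(\delta)\le c_0q .$$
Choose $c_0$ so that $\mathbb E^\circ\Pi\le e^{q/4}$. Under the product law with density proportional to $\Pi$, both $\Pr(Z_i=z)$ and $\mathrm{Var}\,V_z$ are $O(1/k)$. The mean of $V_z$ under this law has magnitude
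$$\lesssim k^{-1/2}\sum_j|v_j|(\mathrm{Var}^\circ\pi_j)^{1/2}\lesssim\sqrt{q/k}.$$
It follows that $\mathbb E^\circ U\lesssim e^{-cq}$, and that $\mathbb E^\circ wU\lesssim e^{-cq}/k$ for $w=V_z^2$ and for $w=1\{Z_i=z\}$. This proves the second claim. The first follows by summing over $z$ with $w=1\{Z_i=z\}$ or $w=1/(2k)$. ∎

The next lemma holds for every $q$, and needs only $\|g\|_2^2\le k$.

**Lemma 3.** *Let $Y$ be an independent symmetric variable with $\mathbb EY^2\lesssim1$. Let $\tilde F_a$ be the distribution function of $X_a+Y$, and $\tilde M_i$ the expected median of $t$ independent copies of $X_i+Y$. Suppose that, at every point,*
$$\max_a|\tilde F_a-\tilde F_a^\circ|\le\epsilon,\qquad\|(\tilde F_\bullet-\tilde F_*)-(\tilde F_\bullet^\circ-\tilde F_*^\circ)\|_2\le\epsilon\sqrt k .$$
*Then $\|\tilde M-g\|_2\lesssim t\sqrt{\epsilon k}$.*

*Proof.* By symmetry, $\tilde M^\circ=g$. At most $k$ indices have $|g_i|>1$. For each of them, (2) and Chebyshev's inequality give
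$$|\tilde M_i-g_i|\lesssim\sqrt t\int\min\{\epsilon,(u-g_i)^{-2}\}\,du\lesssim\sqrt{t\epsilon}.$$
For the other indices, symmetry of both reference laws gives $g_i-\tilde M_i=\int\Xi_i\,du$, where
$$\Xi_i=[H(\tilde F_i)-H(\tilde F_*)]-[H(\tilde F_i^\circ)-H(\tilde F_*^\circ)]=A_i(\tilde F_i-\tilde F_*)-A_i^\circ(\tilde F_i^\circ-\tilde F_*^\circ).$$
Here $A_i$ is the average of $H'$ between $\tilde F_*$ and $\tilde F_i$. We have $|A_i-A_i^\circ|\lesssim t\epsilon$ and $A_i,A_i^\circ\lesssim t\min\{1,u^{-2}\}$. Lemma 1 and the hypothesis now bound the $\ell_2$ norm of $\Xi(u)$ on these indices by $Ct\sqrt k\min\{\epsilon,u^{-2}\}$. Integrate over $u$. ∎

### A.2 Local estimates

Let $K$ be the probability density proportional to $(\sin(x/8)/x)^8$. Its Fourier transform is supported in $[-1,1]$, so all its derivatives are bounded by one. Let $B=K*(1+x^4)^{-1}$, which satisfies $B(x)\asymp(1+x^4)^{-1}$. For $\delta>0$, put
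$$B_u(x)=B((u-x)/\delta),\qquad b_a(u)=\big(p\,\mathbb EB_u(X_a)\big)^{1/2}.$$
Each $B_u$ is a constant multiple of a smooth function.

**Lemma 4 (Localized Bessel inequality).** *Let $q\ge q_0$ and $\delta>0$. Then $b_a\lesssim p$ and $\int b_a\,du\lesssim p$. If $|f|\lesssim B_u$, then*
$$|\mathbb Ef(X_a)|\lesssim b_a(u),\qquad\|\mathbb Ef(X_\bullet)-\mathbb Ef(X_*)\|_2\lesssim\sqrt k\,b_*(u).$$

*Proof.* Esseen's inequality [18] states that, for independent variables $\xi_j$ with independent copies $\xi_j'$,
$$\sup_x\Pr\Big(\Big|\sum_j\xi_j-x\Big|\le\delta\Big)\lesssim\Big(\sum_j\mathbb E\min\{1,(\xi_j-\xi_j')^2/\delta^2\}\Big)^{-1/2}.$$
In our case $|\xi_j-\xi_j'|=|g_j|$ with probability at least $1/k$. So any set $J$ that carries at least a quarter of the sum $\Lambda(\delta)$ satisfies
$$\sup_x\mathbb E^\circ B_u\Big(x+\sum_{j\in J}\xi_j\Big)\lesssim p .\tag{5}$$
Taking $J=[n]\setminus\{a\}$ and applying Lemma 2 gives $\mathbb EB_u(X_a)\lesssim p$. Hence $\mathbb EB_u(X_a)\lesssim b_a(u)\lesssim p$. Moreover,
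$$\int\big(1+(u-g_a)^2\big)\mathbb EB_u(X_a)\,du\lesssim\delta .$$
Cauchy–Schwarz and (4) give $\int b_a\lesssim\sqrt{p\delta}\lesssim p$.

Now partition $[n]$ into two sets that each carry a quarter of $\Lambda(\delta)$ or more. This is possible because each summand is at most one. Split $V_z=V'+V''$ accordingly. In $\mathbb E^\circ(V')^2B_u(S_z)$, condition on the first set and apply (5) to the second. Treat $V''$ in the opposite order. This gives $\mathbb E^\circ V_z^2B_u(S_z)\lesssim p/k$, and Lemma 2 gives the same bound under $\mathbb E$. Consequently,
$$\Big|\sum_z\mathbb EV_zf(S_z)\Big|\lesssim\Big(\sum_z\mathbb EV_z^2B_u(S_z)\Big)^{1/2}\big(2k\,\mathbb EB_u(X_*)\big)^{1/2}\lesssim\sqrt k\,b_*(u).$$
Identity (1) completes the proof. ∎

For the rest of this appendix, let $Y$ be $\delta$ times a variable with density $K$. Then $\tilde F_a(u)$ is the expectation of a smooth function of $X_a$. For $q\ge q_0$, Lemma 2 and (1) verify the hypothesis of Lemma 3 with $\epsilon\lesssim e^{-cq}$.

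When $\delta>0$, define
$$r_a=F_a-\tilde F_a,\qquad R_a(u)=\delta^{-1}\int_{-\infty}^ur_a,\qquad d_a=\delta\tilde F_a' .$$
These are the expectations, at $(u-X_a)/\delta$, of three functions: $\rho(y)=1\{y\ge0\}-\int_{-\infty}^yK$, its primitive, and $K$. Since $\int\rho=0$, all three are $O((1+|y|)^{-6})$. Lemma 4 thus gives, for each $y\in\{r,R,d\}$,
$$|y_a(u)|\lesssim b_a(u)\lesssim p,\qquad\|y_\bullet(u)-y_*(u)\|_2\lesssim\sqrt k\,b_*(u).\tag{6}$$
This also applies to fully random hashing. In particular, $|F_a-F_a^\circ|\lesssim p$. When $\delta=0$, that bound follows directly from Lemma 2.

**Lemma 5.** *For every $q$ and every $u\ge Cp\sigma$, both $\Pr(X_a-g_a>u)$ and $\Pr(X_a-g_a<-u)$ are at most $\frac12-c\min\{u/\sigma,1\}$.*

*Proof.* For $q<q_0$, enlarge $C$ and use (3). Otherwise we follow [6]. Under fully random hashing, $X=X_a-g_a$ has characteristic function $\prod_{j\ne a}(1-(1-\cos sg_j)/k)\ge0$. The triangle function $f(x)=(1-|x|/u)_+$ also has nonnegative Fourier transform. Hence, for all $x$,
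$$\tfrac12{\Pr}^\circ(|X-x|\le u/2)\le\mathbb E^\circ f(X-x)\le\mathbb E^\circ f(X)\le{\Pr}^\circ(|X|\le u).$$
Covering $[-3\sigma,3\sigma]$ and using (3), we obtain $\Pr^\circ(|X|\le u)\gtrsim\min\{u/\sigma,1\}$. Now use symmetry and $|F_a-F_a^\circ|\lesssim p$. ∎

### A.3 Proof of the theorem

**Step 1: mean squared error.** Put $w(u)=1$ for $0\le u<Cp\sigma$. For larger $u$, put
$$w(u)=\min\{e^{-c\min\{u^2/\sigma^2,1\}},\,4u^{-2}\}.$$
By Lemma 5 and (3), either tail probability $y$ at level $u$ satisfies $4y(1-y)\le w(u)$. Chernoff's bound gives $H(y)\le(4y(1-y))^{t/2}$ for $y\le1/2$. Since $t\ge3$,
$$\mathbb E(Q(g)_i-g_i)^2\lesssim\int_0^\infty u\,w(u)^{t/2}du\lesssim p^2\sigma^2+\frac{\sigma^2}t+e^{-ct}\lesssim\sigma^2\Big(\frac1q+\frac1t\Big).$$
Summing over $i$ proves the second claim.

**Step 2: bias for $q\le\max\{t,q_0\}$.** Here $p\sqrt t\gtrsim1$, and we need a bound of order $p\sigma\sqrt{tk}$. At most $2qk$ indices have $|g_i|>p\sigma$. By Step 1, their biases have total $\ell_2$ norm $O(\sigma\sqrt k)$.

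On the remaining indices, $g$ itself has norm $O(\sigma\sqrt k)$. Symmetry of $X_*$ gives $\mathbb EQ(g)_i=\int[H(F_*)-H(F_i)]\,du$. Between $F_*(u)$ and $F_i(u)$, we have $H'\lesssim\sqrt t\,w(|u|/2)^{(t-1)/2}$ for almost every $u$. By Lemma 1, the norm of $\mathbb EQ(g)$ on these indices is
$$\lesssim\sqrt{tk}\int w(|u|/2)^{(t-1)/2}du\lesssim\sqrt{tk}\,\big(p\sigma+\sigma/\sqrt t+e^{-ct}\big)\lesssim p\sigma\sqrt{tk}.$$

**Step 3: bias for $q\ge\max\{t,q_0\}$.** We need a bound of order $tp^2\sigma\sqrt k$. Lemma 3 gives $\|\tilde M-g\|_2\lesssim te^{-cq}\sqrt k$, which is small enough. If $\delta=0$, then $\tilde M=\mathbb EQ(g)$ and we are done.

Otherwise, integration by parts gives $\int H'(\tilde F_a)r_a\,du=-\int H''(\tilde F_a)R_ad_a\,du$. Define
$$\Gamma(y,r,R,d)=H(y+r)-H(y)-H'(y)r-H''(y)Rd,$$
and let $\Gamma_a=\Gamma(\tilde F_a,r_a,R_a,d_a)$. Then
$$\tilde M_i-\mathbb EQ(g)_i=\int\Gamma_i\,du,\qquad\int\Gamma_*\,du=0 .$$
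The second identity holds because $X_*$ and $X_*+Y$ are symmetric.

Let $W(u)=\exp(-ct\min\{u^2/\sigma^2,1\})$. Since $tp^2\le1$, Lemma 5 and (2) give $|H^{(j)}(y)|\lesssim t^{j/2}W(u-g_a)$ whenever $y$ is within $O(p)$ of $F_a(u)$. By Lemma 4,
$$\int W(u-g_a)\,b_a(u)\,du\lesssim\frac{p\sigma}{\sqrt t}+pe^{-ct}\lesssim\frac{p\sigma}{\sqrt t}.\tag{7}$$

At most $2tk$ indices have $|g_i|>\sigma/\sqrt t$. For them, Taylor's formula and (6) give $|\Gamma_i|\lesssim tp\,W(u-g_i)b_i(u)$. By (7), their total contribution has norm $O(\sqrt{tk}\cdot\sqrt t\,p^2\sigma)$, as required.

Now let $|g_i|\le\sigma/\sqrt t$. For $|u|\ge C\sigma/\sqrt t$, the values $F_i(u)$ and $F_*(u)$ lie on the same side of $1/2$, at distance $\gtrsim\min\{|u|/\sigma,1\}$. After decreasing the constant in $W$, the bound $|H^{(j)}|\lesssim t^{j/2}W(u)$ therefore holds within $O(p)$ of the whole segment between them, for every $u$.

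We pass from $\Gamma_*$ to $\Gamma_i$ in two moves.

1. Change the first argument. By (6), the partial derivative is $O(t^{3/2}pWb_*)$. By Lemma 1, the increments have $\ell_2$ norm $O(\sqrt k)$.
2. Change the other three arguments. The partial derivatives are $O(tpW)$. By (6), the increments have $\ell_2$ norm $O(\sqrt k\,b_*)$.

Thus $\Gamma_\bullet-\Gamma_*$ has norm $O(\sqrt k\,t^{3/2}pWb_*)$ on these indices. Integrating with (7) gives $O(tp^2\sigma\sqrt k)$. ∎

## Appendix B. Proof for Theorem 2

**Notations.** We may assume $q\ge4$. Let $\zeta$ be standard normal, with density $\phi$ and distribution function $\Phi$. Call a law *admissible* if it is symmetric, has a density bounded by a multiple of $\phi$, and shares its first $q$ moments with $\zeta$. For $S$ with an admissible law $\mu$, independent of $\zeta$, set $Y=(S+\zeta)/\sqrt2$ and
$$\kappa(\mu)=\int H'(\Pr(S>u))\,\mathbb E[S;S>u]\,du,$$
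$$\kappa'(\mu)=\sqrt2\int H'(\Pr(Y>u))\,\mathbb E[S;Y>u]\,du .$$
Both integrands are even, and both integrals equal one for the Gaussian law.

**Lemma 6.** *Fix $t,k$ and an admissible $\mu$. For even $n$, let $J$ be a uniform half of $[n]$, independent of the hashing. There are $q$-wise independent families with*
$$\mathbb EQ(\mathbf 1)=\kappa_n\mathbf 1,\qquad\mathbb EQ(2\cdot\mathbf 1_J)=\kappa_n'\mathbf 1,$$
*where $\kappa_n\to\kappa(\mu)$ and $\kappa_n'\to\kappa'(\mu)$.*

*Proof.* For large $L$, round $\sqrt LS$ to the nearest point of $\{-L,-L+2,\dots,L\}$. After division by $\sqrt L$, its moments of orders $0,\dots,q$ differ by $o(1)$ from those of a normalized sum of $L$ independent signs.

Choose $q+1$ short disjoint intervals $I_l$ around distinct points in the support of $\mu$. By the Vandermonde determinant, the matrix $(\int_{I_l}x^jd\mu)_{0\le j,l\le q}$ is invertible. Rescaling their masses by factors $1+o(1)$ therefore corrects the moments exactly. Symmetrize, and call the resulting lattice law $\mu_L$.

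Take $h$ fully random. Independently in each bin of sufficiently large size $L$, draw the sum of the signs from $\mu_L$ and arrange the signs uniformly. In smaller bins use independent signs. Given the sum, the expected product of $j$ distinct signs in a bin is a Krawtchouk polynomial of degree $j$ in that sum. Its mean is thus zero for $1\le j\le q$. So the family is $q$-wise independent. It is also exchangeable, which makes both expectations multiples of $\mathbf 1$.

Let the bin of $i$ have size $L$ and sum $\Sigma$, and put $\lambda=n/k$. Since $\mathbb E[s(i)\mid L,\Sigma]=\Sigma/L$, sign symmetry gives
$$\Pr(X_i>x)=\Pr(\Sigma>x)+\mathbb E[\Sigma/L;\Sigma>x],$$
$$\kappa_n=\int\big[H(\Pr(X_i>x))-H(\Pr(\Sigma>x))\big]dx .$$
Substitute $x=\sqrt\lambda u$. The integrand becomes an intermediate value of $H'$ times $\mathbb E[\sqrt\lambda\Sigma/L;\Sigma>\sqrt\lambda u]$. We have $L/\lambda\to1$ in probability and $\Sigma/\sqrt\lambda\Rightarrow S$. Also $\mathbb E(\sqrt\lambda\Sigma/L)^2=\lambda\mathbb EL^{-1}\le1$ and $\mathbb E\Sigma^4\lesssim\lambda^2$. By symmetry and Cauchy–Schwarz, the integrand is dominated by $C\sqrt t/(1+u^2)$. Hence $\kappa_n\to\kappa(\mu)$.

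For $g=\mathbf 1_J$ with $J$ fixed, split the bin into its parts inside and outside $J$. Let their sizes be $L_1,L_2$ and their sums $\Sigma_1,\Sigma_2$. The central limit theorem for sampling without replacement gives
$$(\Sigma_1,\Sigma_2)/\sqrt{\lambda/2}\Rightarrow(Y_1,Y_2):=(S+\zeta,S-\zeta)/\sqrt2 .$$
Now $X_i=s(i)\Sigma_1$, and $s(i)$ has conditional mean $\Sigma_l/L_l$ when $i$ is in part $l$. The same argument shows that
$$\mathbb EQ(\mathbf 1_J)_i\to\int H'(\Pr(Y_1>u))\,\mathbb E[Y_l;Y_1>u]\,du .$$
Averaging over $J$ and doubling adds these two limits, which gives $\kappa'(\mu)$. ∎

**Lemma 7.** *Let $\omega\ge C_0\sqrt q$, with $C_0$ large. Let $f(x)=\int\cos(\xi x)\,d\nu(\xi)\ge-1$, where $\nu$ is a signed measure on $[\omega/2,\infty)$ of total variation $O(1)$. There is an even function $\upsilon$ with $|\upsilon|\le e^{-c\omega^2}\phi$ such that $(1+f)(\phi+\upsilon)$ is an admissible density.*

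*Proof.* The orthonormal Hermite polynomials satisfy $\mathbb E\psi_j(\zeta)e^{i\xi\zeta}=(i\xi)^je^{-\xi^2/2}/\sqrt{j!}$. So every polynomial $P$ of degree at most $2q$ satisfies
$$|\mathbb EP(\zeta)e^{i\xi\zeta}|\le\|P\|_{L^2(\phi)}\Big(e^{-\xi^2}\sum_{j\le2q}\frac{\xi^{2j}}{j!}\Big)^{1/2}\le2^qe^{-\xi^2/4}\|P\|_{L^2(\phi)}.$$
Take $\upsilon(x)=2\phi(2x)\sum_j\alpha_j\psi_j(2x)$, summing over even $j\le q$. The moment conditions, including total mass, read
$$\alpha_l+\sum_j\alpha_j\,\mathbb E[\psi_l(\zeta)\psi_j(\zeta)f(\zeta/2)]=-\mathbb E[\psi_l(2\zeta)f(\zeta)]\qquad(l\le q\text{ even}).$$
Since $|\psi_j(x)|\le(|x|+\sqrt j)^j/\sqrt{j!}$, the polynomials here have norm at most $C^q$. Every expectation is thus at most $C^qe^{-\omega^2/64}\le e^{-\omega^2/100}$ in magnitude. The system has a solution with $|\alpha_j|\le2e^{-\omega^2/100}$. Cramér's bound $|\psi_j(y)|\le2e^{y^2/4}$ gives the estimate on $\upsilon$, and with it nonnegativity. ∎

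**Many rows: a gap at zero.** Suppose $t\ge Cq$, and take $\omega=C_0\sqrt q$. Fix an infinitely differentiable, even, $2\pi$-periodic function $f_0\ge-1$ that has mean zero and equals $-1$ on $[-1,1]$. Apply Lemma 7 to $f(x)=f_0(\omega x)$. The resulting law has no mass in $[-1/\omega,1/\omega]$. Its second and fourth moments give $\mathbb E|S|\ge3^{-1/2}$. The integrand defining $\kappa$ is nonnegative, so
$$\kappa(\mu)\ge\omega^{-1}H'(1/2)\,\mathbb E|S|\gtrsim\sqrt{t/q}.$$
For large $C$, the same bound holds for $\kappa(\mu)-1$. Lemma 6 proves the theorem in this range.

**Any number of rows: a localized oscillation.** Take $\omega=C_1\sqrt{\max\{t,q\}}$, with $C_1$ large. We construct an admissible law with
$$\kappa(\mu)\le1-ct/\omega^2,\qquad|\kappa'(\mu)-1|\lesssim te^{-c\omega^2}.\tag{8}$$
By Lemma 6, the first inequality proves the theorem for $t\le Cq$. The second is needed in Appendix C.

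Let $A(y)$ be proportional to $\int_{|y|}^\infty xK(x)\,dx$, with $A(0)=1$. This function is even, decreases on $[0,\infty)$, and has Fourier support in $[-1,1]$. It and its first two derivatives are $O((1+|y|)^{-6})$. Lemma 7, applied to $f=\pm A(\sqrt tx)\cos\omega x$, gives two laws $\mu_\pm$.

Put $a(x)=\phi(x)A(\sqrt tx)$. For $u\ge0$, define
$$\beta(u)=\int_u^\infty a(x)\cos\omega x\,dx,\qquad\gamma(u)=\int_u^\infty xa(x)\cos\omega x\,dx .$$
By (2), the bound on $\upsilon$ and the identity $H'(1-y)=H'(y)$,
$$\kappa(\mu_\pm)=2\int_0^\infty H'(\Phi\mp\beta)(\phi\pm\gamma)\,du+O(te^{-c\omega^2}).$$
Two integrations by parts give $\beta=-a\sin(\omega u)/\omega$ and $\gamma=-ua\sin(\omega u)/\omega$, each up to an error $O(\sqrt t\,\omega^{-2}(1+\sqrt tu)^{-5})$. When we add the two signs, the first-order terms cancel. Taylor's formula and (2) yield
$$\begin{aligned}\kappa(\mu_+)+\kappa(\mu_-)-2&=2\int_0^\infty\big[H'''(\Phi)\phi\beta^2-2H''(\Phi)\beta\gamma\big]du+O(t^{3/2}\omega^{-3})\\&=\frac2{\omega^2}\int_0^\infty\big(H''(\Phi)\phi^2\big)'A(\sqrt tu)^2\sin^2(\omega u)\,du+O(t^{3/2}\omega^{-3}).\end{aligned}$$
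The coefficient of $\sin^2(\omega u)$ in the integral has total variation $O(t^{3/2})$. We may therefore replace $\sin^2$ by $1/2$ within the same error. Since $H''(1/2)=0$, integration by parts turns the main term into
$$-\frac1{\omega^2}\int_0^\infty H''(\Phi(u))\,\phi(u)^2\,\frac d{du}\big[A(\sqrt tu)^2\big]\,du .$$
Both $H''(\Phi(u))$ and the last derivative are nonpositive. On $\frac12\le\sqrt tu\le1$, we have $-H''(\Phi(u))\gtrsim t$, and $A(\sqrt tu)^2$ drops by a constant. The main term is thus at most $-ct/\omega^2$, and it dominates the error when $C_1$ is large. One of $\mu_\pm$ satisfies the first part of (8).

For the second part, the joint density of $(S,\zeta)$ is the Gaussian density times $1+f(S)+O(e^{-c\omega^2})$. Under the Gaussian law, $S$ given $Y$ is $\mathcal N(Y/\sqrt2,1/2)$. All frequencies of $f$ are at least $\omega/2$, so the conditional means of $f(S)$ and $Sf(S)$ are $O((1+|Y|)e^{-c\omega^2})$. For $u\ge0$, both $\Pr(Y>u)$ and $\mathbb E[S;Y>u]$ are therefore within $O(e^{-c\omega^2}\phi(u))$ of their Gaussian values. With (2), this proves (8). ∎

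## Appendix C. Proof for Theorem 3

We use the standard analysis of projected gradient descent [19], with a bias term. Suppose that the decoder has bias at most $b$ and second moment at most $V^2$ on inputs of norm at most $G$. For a minimizer $x^*$,
$$\mathbb E\|x^{j+1}-x^*\|_2^2\le\mathbb E\|x^j-x^*\|_2^2-2\eta\,\mathbb E[F(x^j)-F(x^*)]+2\eta bD+\eta^2V^2 .$$
Summing and using convexity gives
$$\mathbb EF(\bar x^T)-\min F\le\frac{D^2}{2\eta T}+\frac{\eta V^2}2+bD .\tag{9}$$
Theorem 1 allows $b\lesssim Gt/q$ and $V^2\lesssim G^2(1+n/(k\min\{t,q\}))$. Take $\eta=D/(V\sqrt T)$. Since the error never exceeds $DG$, the upper bound follows.

For the converse, take the law in (8) and the family of Lemma 6. If $C_1$ and then $n$ are large, there is $\theta\in(0,1)$ with
$$1-\theta\gtrsim\min\{1,t/q\},\qquad\kappa_n<\theta\kappa_n' .$$
Let the stochastic gradient be $\mathbf 1$ or $-2\theta\mathbf 1_J$ with equal probabilities. Its norm is at most $G=\sqrt{2n}$, and it is unbiased for
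$$F(x)=\tfrac{1-\theta}2\langle\mathbf 1,x\rangle .$$
On a ball of diameter $D$, this function has range $(1-\theta)D\sqrt n/2\gtrsim DG\min\{1,t/q\}$.

The decoder is odd and homogeneous, so the decoded gradient has mean $\frac12(\kappa_n-\theta\kappa_n')\mathbf 1$. The algorithm is therefore unbiased SGD for a negative multiple of $F$. Applying (9) to that objective with $b=0$ gives $\mathbb EF(\bar x^T)\to\max F$. ∎

## Appendix D. Proof for Theorem 4

Scale so that $\max\{\|g\|_2^2/k,\tau^2\}=1$. Lemma 2 and the first inequality of (4) are invariant under scaling. Each row now reports $X_i+Y$, with an independent $Y\sim\mathcal N(0,\tau^2)$. We verify the hypothesis of Lemma 3 with $\epsilon\lesssim e^{-cq}$.

For $q<q_0$, it follows from Lemma 1. For $q\ge q_0$ and $\delta=0$, it follows from Lemma 2 and (1). Otherwise, (4) gives $\delta\lesssim\tau/\sqrt q$, and $\tilde F_a(u)=\mathbb Ef(X_a)$ for
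$$f(x)=\frac12+\frac1\pi\int_0^\infty\frac{\sin(s(u-x))}s\,e^{-\tau^2s^2/2}\,ds .$$
Truncating the integral at $1/\delta$ changes $f$ by $O(e^{-cq})$ uniformly, and leaves a constant multiple of a smooth function. Apply Lemma 2 and (1) to the truncated function, and Lemma 1 to the remainder. This verifies the hypothesis, and Lemma 3 gives the bias bound.

For the mean squared error, note that $\tau\ge e^{-c_1t}$ under our scaling. The variable $X_i+Y-g_i$ has second moment at most two, and exceeds $10\tau$ in magnitude with probability below $1/4$. Under fully random hashing, its characteristic function is nonnegative. Its distribution function is within $O(e^{-cq})$ of the fully random one. The proofs of Lemma 5 and Step 1 thus apply with $\tau$ in place of $\sigma$ and $e^{-cq}$ in place of $p$. They give $O(\tau^2(t^{-1}+e^{-cq}))$ per coordinate.

Finally, take $\tau=2G/\sqrt k$ and $q\ge C\log(tT)$. Then $b\lesssim G/T$ and $V^2\lesssim G^2(1+n/(tk))$. Substituting into (9) with $\eta=D/(V\sqrt T)$ proves the last claim. ∎
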